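# A Short Proof of the Intractability of Optimal Conjunctions and Disjunctions

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Morishita and Nakaya showed that, given a relation and a set of tests closed under negation, it is NP-hard to find the positive disjunction of those tests that minimizes the entropy or maximizes the interclass variance. We give a simpler proof. A single reduction from vertex cover handles both criteria, as well as conjunctions. It uses no convexity, induction or numerical estimate. It needs only that the impurity of a set of records is nonnegative, zero on pure sets, and symmetric and increasing in the two class counts.

***key words:*** *decision trees, regression trees, impurity, NP-hardness, vertex cover*

## 1. Introduction

A decision tree or a regression tree is grown by repeatedly choosing a test that divides the records at a node into two parts. The usual criteria for this choice are the entropy [8] and the variance [2]. Conjunctions and disjunctions of tests can describe better divisions than single tests, but there are exponentially many of them. Morishita and Nakaya [5, Theorem 5.1] proved that finding the best one is NP-hard.

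Their proof reduces from set cover and maps each disjunction to a point in the plane. An induction confines the points to a quadrilateral. The concavity of the entropy, established in an appendix, moves the minimum to a corner, and a calculation compares two of the corners. The written argument treats the entropy and disjunctions of unnegated tests. The variance is left to a similar argument, and the negated tests that the theorem allows are not discussed.

Our proof draws on two earlier ideas. The first is the reduction of Angluin and Laird [1] for minimizing the number of examples misclassified by a monotone conjunction; see also [3, Sect. 4.3.2]. It encodes a graph by one example for each vertex and repeated examples for each edge. The second is the comparison of the two corners in [5], which amounts to using the symmetry and monotonicity of the entropy in the class counts.

The new step is to add a block of *blank* records to the sample of Angluin and Laird, as many as there are edge records. Then one comparison excludes every disjunction that is not a vertex cover, including those with negated tests, and no geometry is needed.

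Related work includes that of Morishita and Sese [6] on optimizing the chi-squared value over itemsets, and that of Nock and Nielsen [7] on the worst-case complexity of minimizing splitting criteria. We have not compared our argument with the full texts of these two papers. The simplest earlier proof of the theorem known to us is the one in [5]. The only result we assume is the NP-hardness of finding a minimum vertex cover [4].

## 2. Preliminaries

### 2.1 Relations and Tests

A *relation* $R$ is a finite set of records, each having some conditional attributes and an *objective* attribute $A$. A *test* $T$ is a condition on the conditional attributes. It divides $R$ into two *sides*: the set $R_1$ of records it accepts and the set $R_2$ of records it rejects. The negation $\neg T$ exchanges the sides, and $\neg\neg T=T$.

Write $\mu(X)$ for the average of $A$ over a nonempty set $X\subseteq R$. A test is *positive* if $R_1$ is nonempty and $\mu(R_1)\ge\mu(R)$.

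In our instances $A$ takes only the values $1$ and $0$, so it can be read as either Boolean or numeric. We call a record *true* or *false* accordingly.

### 2.2 Splitting Criteria

Let $ent(x)=-x\ln x-(1-x)\ln(1-x)$, with $0\ln 0=0$. The *entropy* and the *interclass variance* of a test are

$$Ent=\sum_{i=1}^{2}\frac{|R_i|}{|R|}\,ent(\mu(R_i)),\qquad Var=\sum_{i=1}^{2}|R_i|\,(\mu(R_i)-\mu(R))^2,$$

where an empty side contributes $0$.

Let $R_i$ contain $p_i$ true records and $q_i$ false records. Given a function $I$ of two counts, define the *cost* of the test as

$$cost(T)=I(p_1,q_1)+I(p_2,q_2).$$

We call $I$ an *impurity* if it has the following properties.

- **(P1)** $I(p,q)=I(q,p)\ge 0$.
- **(P2)** $I(0,q)=0$.
- **(P3)** For $p,q>0$, $I(p,q)$ is strictly increasing in each argument.

**Proposition 2.1:** Let $A$ take values in $\{0,1\}$. Minimizing $Ent$ is equivalent to minimizing the cost for some impurity, and so is maximizing $Var$.

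**Proof:** See Appendix. ∎

## 3. Intractability of Optimal Disjunctions and Conjunctions

**Theorem 3.1 (Morishita and Nakaya [5]):** Let the input be a relation $R$ and a set $S$ of tests closed under negation. Among the positive disjunctions of tests in $S$, it is NP-hard to find one of minimum entropy, and it is NP-hard to find one of maximum interclass variance.

**Proof:** By Proposition 2.1, it suffices to show that minimizing the cost is NP-hard for an arbitrary impurity $I$, on relations with $A\in\{0,1\}$.

Let $(V,E)$ be a graph. A *vertex cover* is a subset of $V$ that meets every edge. We may assume that every vertex cover has at least two vertices, since a smaller one can be found by inspection. Thus $E\ne\emptyset$, and every vertex misses some edge.

Put $M=|V|+1$ and $N=M|E|$. Introduce a Boolean attribute $B_v$ for each $v\in V$, and let $R$ consist of the following records.

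| Records | Number | Attributes $B_v$ equal to 1 | $A$ |
|---|---|---|---|
| for each edge $\{u,w\}$ | $M$ | $B_u$ and $B_w$ | true |
| for each vertex $u$ | $1$ | $B_u$ | false |
| blank | $N$ | none | false |

Copies are distinguished by a serial number that no test examines. Note that there are exactly $N$ true records. Let $T_v$ be the test $B_v=1$, and let $S=\{T_v,\neg T_v\mid v\in V\}$. The construction takes polynomial time. For $U\subseteq V$, write $D_U=\bigvee_{v\in U}T_v$.

*Vertex covers cost less than $I(M,N)$.* If $U$ is a vertex cover, then $D_U$ accepts all $N$ true records and exactly $|U|$ false records. The other side has no true record. Since $0<|U|<M$, properties (P2), (P1) and (P3) give, in this order,

$$cost(D_U)=I(N,|U|)=I(|U|,N)<I(M,N).\tag{1}$$

*Every other disjunction $D$ costs at least $I(M,N)$.* If $D$ contains some $\neg T_v$, it accepts the blank records and the records of an edge that misses $v$. Otherwise $D=D_U$ for a set $U$ that misses some edge, and $D$ rejects the blank records and the records of that edge. In both cases, one side holds at least $M$ true records and at least $N$ false records. By (P3) and the nonnegativity of $I$,

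$$cost(D)\ge I(M,N).\tag{2}$$

A vertex cover exists, namely $V$, and the cost in (1) is strictly increasing in $|U|$. Hence the disjunctions of minimum cost are exactly the $D_U$ for which $U$ is a minimum vertex cover. These accept every true record, so they are positive. They are therefore also exactly the optima among the positive disjunctions, and from any of them we read off a minimum vertex cover. ∎

The same instance gives the result for conjunctions, also stated in [5], and shows that positivity is not the source of the difficulty.

**Corollary 3.1:** Theorem 3.1 remains true with conjunctions in place of disjunctions. Both versions remain true if the optimum is taken without requiring positivity.

**Proof:** Exchange true and false in the relation above. By (P1), no cost changes. Negation is a bijection between the disjunctions and the conjunctions of tests in $S$, and it preserves cost because it only exchanges the sides. So the conjunctions of minimum cost are exactly the $\bigwedge_{v\in U}\neg T_v$ for which $U$ is a minimum vertex cover. Each of these accepts the blank records and accepts only records that are now true, so it is positive.

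For both disjunctions and conjunctions we have determined the optima among all candidates, positive or not. This proves the second assertion. ∎

## Appendix

### Proof of Proposition 2.1

For $p,q>0$, define

$$h(p,q)=p\ln\frac{p+q}{p}+q\ln\frac{p+q}{q},\qquad g(p,q)=\frac{pq}{p+q},$$

and set both to $0$ when $pq=0$. Properties (P1) and (P2) are immediate. Property (P3) follows from symmetry and the identities $\partial h/\partial p=\ln(1+q/p)>0$ and $1/g=1/p+1/q$. So $h$ and $g$ are impurities.

A nonempty set $X$ with $p$ true records and $q$ false records has $\mu(X)=p/(p+q)$. Therefore

$$|X|\,ent(\mu(X))=h(p,q),\qquad |X|\,\mu(X)^2=p-g(p,q).$$

The first identity gives

$$|R|\cdot Ent=h(p_1,q_1)+h(p_2,q_2).$$

Expanding the squares in $Var$, and using $\sum_i|R_i|\mu(R_i)=|R|\mu(R)$ and then the second identity, gives

$$Var=\sum_{i=1}^{2}|R_i|\,\mu(R_i)^2-|R|\,\mu(R)^2=g(p_1+p_2,\,q_1+q_2)-\bigl(g(p_1,q_1)+g(p_2,q_2)\bigr).$$

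Neither $|R|$ nor $g(p_1+p_2,\,q_1+q_2)$ depends on the test. Thus minimizing $Ent$ is minimizing the cost for $h$, and maximizing $Var$ is minimizing the cost for $g$. ∎
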